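\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf Sharp thresholds for the transversality condition in some time optimal control problems singular at the target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\bf Abstract.} We study time optimal control of systems whose derivatives are singular at a convex target. Lou, Wen and Xu stated that the maximum principle holds with the transversality condition if the system has linear growth and its Jacobian satisfies two positivity conditions near the target. We show that this is false, even for a planar Zermelo problem with an open set of initial states, and we determine how singular the system may be before it fails. Keep their hypotheses, and assume that the dynamics $f$ is $C^2$ in the state off the target and that enlarging the target by $\alpha$ saves a time $O(\alpha^\gamma)$. Let $d$ be the distance to the target. Every optimal relaxed control satisfies the maximum principle with transversality if $0<\gamma<1$ and $|f_{yy}|=o(d^{-1-\gamma})$, or if $\gamma=1$ and $|f_{yy}|=O(d^{-2})$. In every dimension $n\ge2$, the $o$ in the first case cannot be replaced by $O$, and the exponent $2$ in the second cannot be raised. In the plane, the second bound cannot be relaxed by any monotone unbounded factor.

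{\bf Key words and phrases.} time optimal control, singular target, relaxed control, transversality condition, monotone map

{\bf AMS subject classifications.} 49K15, 34A34, 47H05
\end{quote}

\section{Introduction.}

Let $Q\subset\R^n$ be a closed convex target, and write $d(y)=\dist(y,Q)$. We are concerned with the controlled system
\begin{equation}\label{sys}
\frac{dy(t)}{dt}=f(t,y(t),u(t)),\quad t>0,\qquad y(0)=y_0,
\end{equation}
where $u(\cdot)$ is measurable with values in a set $U$. The function $f$ is defined for $y\notin Q$. It stays locally bounded near $Q$, but its derivatives in $y$ may blow up there. A triple $(w,y(\cdot),u(\cdot))$ is admissible if \eqref{sys} holds on $[0,w)$ and $\liminf_{t\to w^-}d(y(t))=0$.

\medskip
\textbf{Problem (T).} Minimize $w$ over all admissible triples.
\medskip

Such problems come from the control of blowup and quenching times. Barron and Liu \cite{BL} maximized the blowup time of autonomous systems. Lin and Wang \cite{LinWang} and Lin \cite{Lin} treated minimal blowup and quenching times for particular systems. Lou and Wang \cite{LouWang} proved a maximum principle, with an adjoint state that vanishes at the blowup time, for systems with a radial leading term.

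The general formulation above is due to Lou, Wen and Xu \cite{LWX}. The first part of their Theorem 2.6 gives Pontryagin's maximum principle, without a terminal condition, for at least one optimal relaxed control. The second part asserts that, under the hypotheses (S3$'$), (CE1) and (CE2) recalled below, the adjoint state has a limit at the optimal time $w^*$ and satisfies the transversality condition
\begin{equation}\label{TC}
\ip{\psi(w^*),q-y^*(w^*)}\ge0,\qquad\forall\,q\in Q .
\end{equation}
This is the only place where the shape of the target enters their necessary conditions.

We show that the second part is false in general, and we find the rate of singularity at which it breaks down. Let $w_\alpha$ be the optimal time for the enlarged target $\{d\le\alpha\}$, and suppose that $w^*-w_\alpha=O(\alpha^\gamma)$. For systems that satisfy all the hypotheses of \cite[Theorem 2.6]{LWX} and are $C^2$ in $y$ off $Q$, the results are as follows. The entries are bounds on $|f_{yy}|$ as $d\to0$.
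\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|l}
 & \eqref{TC} holds for every optimal triple & \eqref{TC} can fail for every optimal triple\\ \hline
$0<\gamma<1$ & $o(d^{-1-\gamma})$ & $O(d^{-1-\gamma})$, if $n\ge2$\\ \hline
$\gamma=1$ & $O(d^{-2})$ & $O(d^{-\beta})$ with any $\beta>2$, if $n\ge2$\\
 & & $O(\kappa(d)d^{-2})$ with any $\kappa\uparrow\infty$, if $n=2$
\end{tabular}
\end{center}
The last counterexample is the autonomous system $y'=g(y)+u$, $|u|\le1$, with a half-plane as target. Here $g$ is the gradient of a convex function and $|g|\le 9/10$. For an open set of initial states, the unique optimal trajectory is a straight segment and its adjoint state is a constant vector that is not normal to $Q$.

The borderline rate is thus forbidden for $\gamma<1$ and allowed for $\gamma=1$. The reason is a Liouville type property: a \emph{bounded} monotone map of a half-space that satisfies scale invariant forms of (CE2) and of the bound on $f_{yy}$ varies only in the normal direction (Lemma \ref{liouville}). As in \cite{LWX}, the value $\psi(w^*)=0$ is allowed in \eqref{TC}, and it cannot be excluded (Remark \ref{zero}). Our examples do not contradict the first part of \cite[Theorem 2.6]{LWX}, or the results of that paper on particular systems.

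There is an analogy with infinite horizon problems. In those, transversality can fail, as Halkin \cite{Halkin} showed, and it is recovered under domination assumptions, as in Aseev and Veliov \cite{AV}. At the borderline rates above, $f_y$ need not be integrable even along the optimal trajectory.

We now list the assumptions. All but the last are those of \cite{LWX}. As in that paper, $f_y$ is the matrix with entries $(f_y)_{ij}=\partial f^j/\partial y_i$. Below, $E$ stands for an arbitrary compact subset of $[0,+\infty)\times(\R^n\setminus Q)$.

\medskip
(S1) $U\subset\R^m$ is non-empty and compact.

(S2) $Q$ is non-empty, closed and convex, and $y_0\notin Q$.

(S3) $f$ is measurable in $t$. On $E\times U$ it is Lipschitz in $y$ and has a modulus of continuity in $u$, uniformly in the other variables.

(S3$'$) $|f(t,y,u)|\le L_0(1+|y|)$ for some constant $L_0$.

(S4) $f$ is differentiable in $y$, and $f_y$ is bounded on $E\times U$.

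(CE1) For some $\delta_1>0$, the matrix $f_y+f_y^\top$ is positive semi-definite whenever $d(y)\le\delta_1$.

(CE2) For each $\eps>0$ there are $C_\eps,\delta_\eps>0$ and finitely many sets $E_j\subset S^{n-1}$, with diameters at most $\eps$ and mutual distances at least $\eps$, such that
\[
|f_y(t,y,u)\xi|\le C_\eps\ip{f_y(t,y,u)\xi,\xi}+C_\eps
\]
whenever $\xi\in S^{n-1}\setminus\bigcup_jE_j$, $u\in U$, $t\le1/\eps$, $|y|\le 1/\eps$ and $d(y)\le\delta_\eps$.

(S5) $f$ is $C^2$ in $y$, and $f_{yy}$ is bounded on $E\times U$.
\medskip

We may and do take the sets $E_j$ closed. The symbols $O$ and $o$ in bounds on $f_{yy}$ refer to $d(y)\to0$, uniformly for $u\in U$ and $(t,y)$ in bounded sets.

Section 2 sets up the relaxed problem and draws two consequences from (CE1)--(CE2). Section 3 proves the transversality condition, and Section 4 contains the counterexamples.

\section{Relaxed Problems and Preliminary Results.}

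\subsection{Relaxed controls.}

A relaxed control is a measurable function $\sigma(\cdot)$ whose values are probability measures on $U$; see Warga \cite{Warga}. Its trajectory $y(\cdot;\sigma)$ solves
\[
\frac{dy(t)}{dt}=\int_Uf(t,y(t),u)\,\sigma(t)(du),\qquad y(0)=y_0 .
\]
Admissible relaxed triples $(w,y(\cdot),\sigma(\cdot))$ are defined as before.

\medskip
\textbf{Problem ($\mathscr R$).} Minimize $w$ over all admissible relaxed triples.
\medskip

A \emph{multiplier} of an optimal triple $(w^*,y^*,\sigma^*)$ is a nontrivial solution of
\begin{equation}\label{adj}
\frac{d\psi(t)}{dt}=-\int_Uf_y(t,y^*(t),u)\psi(t)\,\sigma^*(t)(du),\qquad t\in[0,w^*),
\end{equation}
such that
\begin{equation}\label{max}
\supp\sigma^*(t)\subseteq\operatorname*{argmax}_{u\in U}\ip{\psi(t),f(t,y^*(t),u)},\qquad\text{a.e. }t\in[0,w^*).
\end{equation}
It is \emph{transversal} if the left limits $y^*(w^*)$ and $\psi(w^*)$ exist and satisfy \eqref{TC}.

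We say that (H) holds if (S1)--(S5), (S3$'$) and (CE1)--(CE2) hold and an admissible relaxed triple exists. For $\alpha>0$, let $w_\alpha$ be the infimum of the times at which some relaxed trajectory lies in $\{d\le\alpha\}$. For $0<\gamma\le1$ we use the condition

\medskip
(R$_\gamma$) There is $C_1>0$ such that $w^*-w_\alpha\le C_1\alpha^\gamma$ for all $\alpha>0$.
\medskip

This is a weak form of controllability near the target. For instance, (R$_1$) holds if $f=g(t,y)+u$, $U$ is the closed unit ball and $\sup|g|<1$. Indeed, the feedback $u=-\nabla d(y)$ then decreases $d$ at a rate of at least $1-\sup|g|$.

Until the end of Section 3 we assume (H), fix an optimal relaxed triple and put $T=w^*$. By (S3$'$) and the optimality of $T$, every relaxed trajectory exists on $[0,T)$, and there is a closed ball $\B$ that contains the $1$-neighborhood of all these trajectories. Let $L$ bound $|f|$ on $[0,T]\times(\B\setminus Q)\times U$. Then $q^*=y^*(T)\in\partial Q$ exists, and
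\begin{equation}\label{speed}
d(y^*(t))\le|y^*(t)-q^*|\le L(T-t).
\end{equation}
Directly from the definition of $w_\alpha$, condition (R$_\gamma$) is equivalent to
\begin{equation}\label{rate}
T-t\le C_1\,d(y(t;\sigma))^\gamma\qquad\text{for all }\sigma\text{ and all }t\in[0,T).
\end{equation}

\subsection{Limit of the adjoint state.}

Put $A_\sigma(t)=\int_Uf_y(t,y(t;\sigma),u)\,\sigma(t)(du)$. The integrand is measurable in $t$ and continuous in $u$, since by (S5) the difference quotients of $f$ converge locally uniformly. Let $\Psi_\sigma(t,s)$ be the transition matrix of $\psi'=-A_\sigma\psi$, and let $\Psi_\sigma(t)=\Psi_\sigma(t,0)$. For $\sigma=\sigma^*$ we write $A^*$ and $\Psi^*$.

By (CE1) and (S4), there is $\lambda\ge0$ with $\ip{f_y\xi,\xi}\ge-\lambda|\xi|^2$ on $[0,T]\times(\B\setminus Q)\times U$. Put $\Lambda=e^{\lambda T}$. Gronwall's inequality and Duhamel's formula give, for $0\le s\le t<T$,
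\begin{equation}\label{duh}
|\Psi_\sigma(t,s)|\le\Lambda,\qquad|\Psi_\sigma(t)-\Psi^*(t)|\le\Lambda^2\int_0^t|A_\sigma-A^*| .
\end{equation}

The next lemma is the argument of \cite[proof of Theorem 2.6]{LWX}, applied to a single trajectory.

\begin{Lemma}\label{limit}
The limit $\Psi^*(T)=\lim_{t\to T^-}\Psi^*(t)$ exists.
\end{Lemma}

\begin{proof}
Let $\psi$ be a nontrivial solution of \eqref{adj}. Since $e^{-\lambda t}|\psi(t)|$ is nonincreasing, $|\psi|$ has a limit at $T$. We may suppose that this limit is positive. Put $\xi=\psi/|\psi|$. The function $a=\ip{A^*\xi,\xi}=-(\log|\psi|)'$ is nonnegative near $T$ and integrable, and $|\xi'|\le|A^*\xi|$.

Fix a small $\eps>0$. By (CE2) there is $t_\eps<T$ such that $|\xi'|\le C_\eps(a+1)$ at almost every $t\in[t_\eps,T)$ with $\xi(t)\notin\bigcup_jE_j$. Increasing $t_\eps$, we get $\int_{t_\eps}^TC_\eps(a+1)\,dt<\eps$. On $[t_\eps,T)$, every open arc of $\xi$ that avoids $\bigcup_jE_j$ then has length less than $\eps$. So $\xi$ meets at most one $E_j$ there, and its oscillation is at most $3\eps$. Hence $\xi$ converges.
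\end{proof}

\subsection{The Jacobian near the terminal point.}

Let
\[
N=\{\nu\mid\ip{\nu,q-q^*}\ge0\ \ \forall\, q\in Q\},\qquad
\mathcal C=\{x\mid\ip{\nu,x}\ge0\ \ \forall\,\nu\in N\}
\]
be the cone of inner normals and the tangent cone of $Q$ at $q^*$. We have $N\ne\{0\}$. As $h\downarrow0$, the sets $(Q-q^*)/h$ increase to a dense subset of $\mathcal C$. By Dini's theorem,
\begin{equation}\label{cone}
d(y)=\dist(y-q^*,\mathcal C)+o(|y-q^*|)\qquad\text{as }y\to q^*.
\end{equation}
For a unit vector $\nu\in N$, put $H_\nu=\{x\mid\ip{\nu,x}<0\}$. Then $d(q^*+x)\ge|\ip{\nu,x}|$ for $x\in H_\nu$.

\begin{Lemma}\label{liouville}
Assume that $|f_{yy}|=O(d^{-2})$. The following hold as $h\to0^+$, uniformly in $t\in[0,T]$ and $u\in U$.

{\rm(i)} For each unit vector $\nu\in N$, the distance from $hf_y(t,q^*+hx,u)$ to $\{a\nu\nu^\top\mid a\ge0\}$ tends to $0$, locally uniformly in $x\in H_\nu$.

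{\rm(ii)} If $N$ is not contained in a line, then $hf_y(t,q^*+hx,u)\to0$, locally uniformly in $x\in\R^n\setminus\mathcal C$.
\end{Lemma}

\begin{proof}
Choose $K$ with $|f_{yy}|\le Kd^{-2}$ on $[0,T]\times(\B\setminus Q)\times U$. Let $\mathcal F$ be the class of maps $F\in C^1(H_\nu;\R^n)$ such that
\begin{itemize}
\item[(a)] $|F|\le L$, and $F_x$ is $Kr^{-2}$-Lipschitz on $\{\ip{\nu,x}\le-r\}$ for each $r>0$;
\item[(b)] $\ip{F_x\xi,\xi}\ge0$ for all $\xi$;
\item[(c)] $|F_x\xi|\le C_\eps\ip{F_x\xi,\xi}$ for $\xi\in S^{n-1}\setminus\bigcup_jE_j$, whenever $T\le1/\eps$ and $\B\subset\{|y|\le1/\eps\}$.
\end{itemize}
The bounds in (a) give local bounds on $F_x$. So $\mathcal F$ is compact in $C^1_{\rm loc}$. It is also invariant under $F\mapsto F(R\,\cdot)$ for $R>0$.

Take $h_k\to0^+$, $t_k\in[0,T]$ and $u_k\in U$. On any bounded part of $H_\nu$ and for large $k$, the maps $x\mapsto f(t_k,q^*+h_kx,u_k)$ satisfy (a) and (b). For each fixed $\eps$ they also satisfy (c) with an extra term $h_kC_\eps$. A subsequence therefore converges in $C^1_{\rm loc}$ to an element of $\mathcal F$. To prove (i), it is enough to show that $F_x=a(x)\nu\nu^\top$ with $a\ge0$ for each $F\in\mathcal F$.

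\textbf{Step I.} Choose $R_k\to\infty$ such that $F(R_k\,\cdot)\to G\in\mathcal F$. By (b) and the convexity of $H_\nu$, we have $\ip{F(R_kx)-F(z),x-z/R_k}\ge0$. Hence
\begin{equation}\label{blowdown}
\ip{G(x)-F(z),x}\ge0,\qquad\forall\,x,z\in H_\nu .
\end{equation}
Replace $z$ by $R_kz$ and pass to the limit again. We find that $z\mapsto\ip{G(z),x}$ has a maximum at $z=x$. Thus $G_x(x)x=0$.

\textbf{Step II.} We show that $G$ is constant. For $n=1$ this follows from Step I. Let $n\ge2$, suppose that $A=G_x(x)\ne0$, and put $e=x/|x|$. Since $Ae=0$ and $A+A^\top\ge0$, we also have $A^\top e=0$. Choose $v$ with $Av\neq0$, and let $\xi_s=(e+sv)/|e+sv|$. As $s\to0^+$,
\[
|A\xi_s|=s|Av|+o(s),\qquad\ip{A\xi_s,\xi_s}=O(s^2).
\]
By (c), $\xi_s\in\bigcup_jE_j$ for small $s$. So $e\in\bigcup_jE_j$.

The same holds at all points near $x$, because $G_x$ is continuous. Thus a fixed open spherical cap lies in $\bigcup_jE_j$ for every small $\eps$. The cap is connected, so it lies in a single $E_j$ and has diameter at most $\eps$. This is impossible for small $\eps$.

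\textbf{Step III.} Write $G\equiv g_0$. By \eqref{blowdown}, $\ip{F(z)-g_0,x}\le0$ for all $x\in H_\nu$. So $F=g_0+\varphi\nu$ with a scalar function $\varphi$, and $F_x=\nabla\varphi\,\nu^\top$. Now (b) reads $\ip{\nabla\varphi,\xi}\ip{\nu,\xi}\ge0$ for all $\xi$. This forces $\nabla\varphi=a\nu$ with $a\ge0$, which proves (i).

For (ii), let $x\notin\mathcal C$. There is a unit vector $\nu_1\in N$ with $x\in H_{\nu_1}$. Adding to $\nu_1$ a small element of $N$ not parallel to it, and normalizing, we get a unit vector $\nu_2\in N$ with $x\in H_{\nu_2}$ and $\nu_2\ne\pm\nu_1$. Near $x$, part (i) applies to both vectors. Since $\nu_1\nu_1^\top$ and $\nu_2\nu_2^\top$ are linearly independent, (ii) follows.
\end{proof}

\section{Transversality Condition for Optimal Relaxed Triples.}

\begin{Theorem}\label{positive}
Assume {\rm(H)}, {\rm(R$_\gamma$)} and one of the following:

{\rm(i)} $0<\gamma<1$ and $|f_{yy}|=o(d^{-1-\gamma})$;

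{\rm(ii)} $\gamma=1$ and $|f_{yy}|=O(d^{-2})$.

\noindent Then every optimal triple of Problem $(\mathscr R)$ has a transversal multiplier.
\end{Theorem}

\begin{proof}
If there is no transversal multiplier, the trajectory can be pushed towards $Q$ for as long as the coefficient of its adjoint equation stays close to $A^*$ in $L^1$. This is proved in Steps I and II. The other steps show that it can be pushed far enough to contradict \eqref{rate}.

\medskip
\textbf{Step I. Separation.} Put $b_\sigma(t,y)=\int_Uf(t,y,u)\,(\sigma(t)-\sigma^*(t))(du)$. Let $\mathcal K$ be the set of vectors
\begin{equation}\label{K}
\int_0^T\Psi^*(t)^\top b_\sigma(t,y^*(t))\,dt-\Psi^*(T)^\top(q-q^*),
\end{equation}
where $q\in Q$ and $\sigma$ coincides with $\sigma^*$ near $T$. This set is convex and contains $0$.

If $0\notin\operatorname{int}\mathcal K$, choose $\psi_0\ne0$ with $\ip{\psi_0,\cdot}\le0$ on $\mathcal K$, and put $\psi=\Psi^*\psi_0$. The choice $\sigma=\sigma^*$ gives \eqref{TC}. Next take $q=q^*$, and let $\sigma$ be a Dirac mass $\delta_u$ on a measurable set bounded away from $T$ and $\sigma^*$ elsewhere. As $u$ runs through a countable dense subset of $U$, we obtain \eqref{max}. So $\psi$ is a transversal multiplier.

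From now on we suppose that $0\in\operatorname{int}\mathcal K$, and we seek a contradiction. There are pairs $(\sigma^i,q^i)$, $0\le i\le n$, whose vectors \eqref{K}, denoted $k^i$, have a convex hull containing a ball $\{|x|\le2r_0\}$ with $r_0>0$. Choose $S<T$ such that $\sigma^i=\sigma^*$ on $[S,T)$ for all $i$. Put
\[
\Delta=\Big\{\theta\in[0,\infty)^{n+1}\ \Big|\ \sum_i\theta^i\le1\Big\},\qquad
\sigma_\theta=\sigma^*+\sum_i\theta^i(\sigma^i-\sigma^*).
\]
We use the $\ell^1$ norm on $\R^{n+1}$, and write $y_\theta$, $A_\theta$, $\Psi_\theta$ for the objects attached to $\sigma_\theta$.

By \eqref{rate}, for each $\tau<T$ all trajectories stay in a fixed compact subset of $\R^n\setminus Q$ during $[0,\tau]$. So $\theta\mapsto y_\theta\in C([0,\tau];\R^n)$ is continuous, and its directional derivatives are given by the linearized equation. Also
\begin{equation}\label{dA}
|A_{\theta'}(t)-A_\theta(t)|\le C|\theta'-\theta|+\sup_{u\in U}|f_y(t,y_{\theta'}(t),u)-f_y(t,y_\theta(t),u)|,\qquad t<T,
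\end{equation}
since the two controls agree after time $S$.

\medskip
\textbf{Step II. Descent.} Call a pair $(\theta,\tau)$ \emph{good} if
\[
|\theta|\le\eps_0,\qquad0<T-\tau\le\eps_0,\qquad\int_0^\tau|A_\theta-A^*|\,dt\le\eps_0,
\]
where $0<\eps_0<\min(1/2,T-S)$ is chosen as follows. Let $\pi$ be the projection onto $Q$, and set
\[
k^i(\theta,\tau)=\int_0^S\Psi_\theta(t)^\top b_{\sigma^i}(t,y_\theta(t))\,dt-\Psi_\theta(\tau)^\top\big(q^i-\pi(y_\theta(\tau))\big).
\]
As $\eps_0\to0$, we have $\Psi_\theta(\tau)\to\Psi^*(T)$ uniformly over good pairs, by \eqref{duh} and Lemma \ref{limit}. Likewise $y_\theta(\tau)\to q^*$, since $|y_\theta(\tau)-q^*|\le|y_\theta(t)-y^*(t)|+2L(T-t)$ for any fixed $t\le\tau$. Hence $k^i(\theta,\tau)\to k^i$. Fix $\eps_0$ so small that the convex hull of the $k^i(\theta,\tau)$ contains $\{|x|\le r_0\}$ for every good pair. Define the metric
\[
D_\tau(\theta,\theta')=|\theta-\theta'|+\max_{t\le\tau}|y_\theta(t)-y_{\theta'}(t)| .
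\]

\emph{Claim. There is $C_0\ge1$ with the following property. Let $\theta\in\Delta$, $\tau<T$ and $r>0$. Suppose that $(\theta',\tau)$ is good for all $\theta'\in\Delta$ with $D_\tau(\theta,\theta')\le C_0r$. Then one of these $\theta'$ satisfies $d(y_{\theta'}(\tau))\le d(y_\theta(\tau))-r$.}

First consider any good pair $(\theta,\tau)$. Put $y=y_\theta(\tau)$ and $e=-\nabla d(y)=(\pi(y)-y)/d(y)$. There is $c\in[0,\infty)^{n+1}$ with $|c|=\Lambda/r_0$ and $\sum_ic^ik^i(\theta,\tau)=\Psi_\theta(\tau)^\top e$. The derivative $v$ of $y_\theta$ in the direction $c$ solves
\[
v'=A_\theta^\top v+\sum_ic^ib_{\sigma^i}(t,y_\theta),\qquad v(0)=0 .
\]
Integrating $(\Psi_\theta^\top v)'$ and cancelling the invertible matrix $\Psi_\theta(\tau)^\top$, we get
\[
v(\tau)=e+\sum_ic^i(q^i-\pi(y)).
\]
By the convexity of $Q$, $\ip{e,q^i-\pi(y)}\ge0$. Hence $\ip{\nabla d(y),v(\tau)}\le-1$.

The vector $v(\tau)$ is bounded independently of the good pair. So is $v(t)=\Psi_\theta(\tau,t)^\top v(\tau)$ for $S\le t\le\tau$, by \eqref{duh}. On $[0,S]$, Gronwall's inequality gives such a bound. We can therefore fix $C_0\ge1$ such that $|c|+\max_{[0,\tau]}|v|\le C_0/2$ for all good pairs. For small $s>0$, we have $\theta+sc\in\Delta$ and
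\begin{equation}\label{small}
0<D_\tau(\theta,\theta+sc)\le C_0\big[d(y_\theta(\tau))-d(y_{\theta+sc}(\tau))\big].
\end{equation}

We finish with a maximal element argument of the kind used in Ekeland's principle \cite{Ekeland}. Let $\theta,\tau,r$ be as in the Claim, and put $\phi(\theta')=d(y_\theta(\tau))-d(y_{\theta'}(\tau))$. The set
\[
\{\theta'\in\Delta\mid D_\tau(\theta,\theta')\le C_0\phi(\theta'),\ \phi(\theta')\le r\}
\]
is compact and contains $\theta$. Let $\theta'$ maximize $\phi$ on it. Then $(\theta',\tau)$ is good. If $\phi(\theta')<r$, then \eqref{small} at $\theta'$ and the triangle inequality give a point of the set with a larger value of $\phi$. So $\phi(\theta')=r$, and the Claim is proved.

\medskip
\textbf{Step III. Case (i).} Fix $a\in(\frac1{1+\gamma},1)$ and $\eta=1/(2C_0)$. Define
\[
\varrho(\theta,t)=\frac{d(y_\theta(t))}{(T-t)^a},\qquad
\mu(\theta,t)=\frac{T-t}{d(y_\theta(t))^\gamma}=\frac{(T-t)^{1-a\gamma}}{\varrho(\theta,t)^\gamma}.
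\]
By \eqref{rate}, $\mu\le C_1$. Call $(\theta,\tau)$ a \emph{record} if $\tau$ minimizes $\varrho(\theta,\cdot)$ on $[0,\tau]$. For a record, with $\delta=d(y_\theta(\tau))$, we have
\[
d(y_\theta(t))\ge\delta\Big(\frac{T-t}{T-\tau}\Big)^a\ge\delta,\qquad t\le\tau .
\]
If $D_\tau(\theta,\theta')\le\delta/2$, then $d\ge d(y_\theta(t))/2$ on the segment from $y_\theta(t)$ to $y_{\theta'}(t)$. For every $\eps>0$ there is $M_\eps$ such that $|f_{yy}|\le\eps d^{-1-\gamma}+M_\eps$ on $[0,T]\times(\B\setminus Q)\times U$. So \eqref{dA} gives
\begin{align}
\int_0^\tau|A_{\theta'}-A_\theta|\,dt
&\le(C+M_\eps)T\delta+2\eps\delta^{-\gamma}\int_0^\tau\Big(\frac{T-\tau}{T-t}\Big)^{a(1+\gamma)}dt\notag\\
&\le M'_\eps\delta+C_2\,\eps\,\mu(\theta,\tau),\label{cost}
\end{align}
where $M'_\eps=(C+M_\eps)T$ and $C_2=2/(a(1+\gamma)-1)$.

We construct records $(\theta_j,\tau_j)$, and denote the corresponding values by $\varrho_j$, $\mu_j$ and $\delta_j$. They will satisfy
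\begin{equation}\label{iter}
\theta_0=0,\qquad\tau_{j+1}\le\tau_j,\qquad D_{\tau_j}(\theta_j,\theta_{j+1})\le\delta_j/2,\qquad\varrho_{j+1}\le(1-\eta)\varrho_j .
\end{equation}
By \eqref{speed}, $\varrho(0,t)\to0$ as $t\to T$. So there are records $(0,\tau_0)$ with $\varrho_0$ as small as we wish.

Suppose that the records with indices $j\le J$ have been found. By \eqref{iter},
\begin{equation}\label{geom}
\delta_j\le T^a(1-\eta)^j\varrho_0\quad(j\le J),\qquad\mu_{j+1}\ge(1-\eta)^{-\gamma}\mu_j\quad(j<J).
\end{equation}
Since $\mu_J\le C_1$, it follows that
\[
\sum_{j\le J}\delta_j\le\frac{T^a\varrho_0}\eta,\qquad\sum_{j\le J}\mu_j\le C_3:=\frac{C_1}{1-(1-\eta)^\gamma}.
\]
Let $D_{\tau_J}(\theta_J,\theta')\le\delta_J/2$. Using \eqref{rate} and summing \eqref{cost}, we get
\[
|\theta'|\le\frac{T^a\varrho_0}\eta,\qquad T-\tau_J\le C_1(T^a\varrho_0)^\gamma,\qquad
\int_0^{\tau_J}|A_{\theta'}-A^*|\,dt\le M'_\eps\frac{T^a\varrho_0}\eta+C_2C_3\eps .
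\]
Choose first $\eps$ and then $\varrho_0$ so that the three right-hand sides are at most $\eps_0$. These choices do not depend on $J$. Then all such pairs $(\theta',\tau_J)$ are good.

The Claim with $r=\eta\delta_J$ gives $\theta_{J+1}$ with $D_{\tau_J}(\theta_J,\theta_{J+1})\le\delta_J/2$ and $\varrho(\theta_{J+1},\tau_J)\le(1-\eta)\varrho_J$. Let $\tau_{J+1}$ minimize $\varrho(\theta_{J+1},\cdot)$ on $[0,\tau_J]$. Then \eqref{iter} holds for one more index. The construction never stops, so $\mu_j\to\infty$ by \eqref{geom}. This contradicts $\mu\le C_1$.

\medskip
\textbf{Step IV. Case (ii), when $N$ is not contained in a line.} We begin with an estimate that holds throughout case (ii). Put $c_0=1/C_1$, so that $d(y_\theta(t))\ge c_0(T-t)$. Let $\tau=T-h$ with $h$ small, and write $D=D_\tau(0,\theta)$. If $t\le\tau$ and $D\le c_0(T-t)/2$, then $|f_{yy}|\le C(T-t)^{-2}$ on the segment from $y^*(t)$ to $y_\theta(t)$. By \eqref{dA}, there is a constant $C_4$ such that
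\begin{equation}\label{cost1}
\int_0^{T-h'}|A_\theta-A^*|\,dt\le C_4\frac D{h'}\qquad\text{if }h\le h'\le T\text{ and }D\le\frac{c_0h'}2 .
\end{equation}

Now suppose that $N$ is not contained in a line. Fix $M\ge1$ with $C_0L\le c_0M/2$ and $C_4C_0L/M\le\eps_0/2$. Consider any $\theta$ with $D\le C_0Lh$. By \eqref{cost1}, the integral of $|A_\theta-A^*|$ over $[0,T-Mh]$ is at most $\eps_0/2$.

For $t\in[T-Mh,\tau]$, put $x=(y_\theta(t)-q^*)/h$. Then $|x|\le L(M+C_0)$, and \eqref{cone} gives $\dist(x,\mathcal C)\ge c_0/2$ for small $h$. This applies to $\theta=0$ as well. By Lemma \ref{liouville}(ii), $|A_\theta|+|A^*|=o(1/h)$ on this interval, uniformly in $\theta$. The interval has length at most $Mh$, so it contributes $o(1)$ to the integral.

Thus all these pairs $(\theta,\tau)$ are good for small $h$. The Claim with $r=Lh$, together with \eqref{speed}, gives $\theta$ with $d(y_\theta(\tau))\le0$. This contradicts \eqref{rate}.

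\medskip
\textbf{Step V. Case (ii), when $N$ is contained in a line.} Now $\mathcal C$ is a half-space or a hyperplane. By \eqref{speed}, \eqref{rate} and \eqref{cone}, $\dist(y^*(t)-q^*,\mathcal C)\ge c_0(T-t)/2$ for $t$ near $T$. So $y^*(t)-q^*$ eventually stays in one component of $\R^n\setminus\mathcal C$. This component is $H_\nu$ for some unit vector $\nu\in N$. Put $\ell(y)=\ip{\nu,q^*-y}$. Then $\ell(y^*(t))\ge c_0(T-t)/2$ near $T$, and
\begin{equation}\label{flat}
d(y)=\ell(y)+o(|y-q^*|)\qquad\text{on }\{\ell\ge0\}.
\end{equation}

Fix $\eta\in(0,L)$ with $C_0\eta\le c_0/4$ and $C_4C_0\eta\le\eps_0$. By \eqref{cost1} with $h'=h$, the Claim applies to $(0,\tau)$ with $r=\eta h$ when $h$ is small. It gives $\theta$ such that
\[
|y_\theta(\tau)-y^*(\tau)|\le c_0h/4,\qquad d(y_\theta(\tau))\le d(y^*(\tau))-\eta h .
\]
In particular $\ell(y_\theta(\tau))>0$. Put
\[
\zeta(t)=\ell(y^*(t))-\ell(y_\theta(t))=\ip{\nu,y_\theta(t)-y^*(t)} .
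\]
By \eqref{flat}, $\zeta(\tau)\ge\eta h-o(h)$.

Let $\tau'=T-\eta h/(2L)$. On $[\tau,\tau']$, both trajectories stay within $O(h)$ of $q^*$ and satisfy $d\ge c_0\eta h/(2L)$. By \eqref{flat} and continuity, $\ell$ cannot reach $0$ along either of them, and in fact $\ell\ge c_0\eta h/(4L)$ for small $h$. So both stay in $q^*+hZ$, where $Z\subset H_\nu$ is a compact convex set independent of $h$. Both use the control $\sigma^*$ on this interval. Hence
\[
\zeta'(t)=\int_U\int_0^1\big\langle f_y\big(t,y^*+s(y_\theta-y^*),u\big)\nu,\ y_\theta-y^*\big\rangle\,ds\,\sigma^*(t)(du).
\]
By Lemma \ref{liouville}(i), the integrand is a nonnegative multiple of $\zeta(t)$ plus a term that is uniformly $o(1)$. So $\zeta'\ge-o(1)$ as long as $\zeta\ge0$, and therefore $\zeta(\tau')\ge\eta h-o(h)$. But $\zeta(\tau')\le\ell(y^*(\tau'))\le L(T-\tau')=\eta h/2$. This is a contradiction for small $h$, and the proof is complete.
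\end{proof}

\begin{Remark}\label{zero}
If $|f_{yy}|=O(d^{-\beta})$ with $1<\beta<1+\gamma$, integration along outer normal rays of $Q$ gives $|f_y|=O(d^{1-\beta})$. By \eqref{rate}, $f_y$ then has an integrable bound along all trajectories. So the substance of Theorem \ref{positive} lies in the borderline rates, where such a bound can fail.

For example, take $n=1$, $Q=(-\infty,0]$, $U=[0,1]$, $y_0=1$, and
\[
f(t,y,u)=u-1+\tanh\Big(\frac y{1-t}-1\Big)\quad(t<1),\qquad f=0\quad(t\ge1).
\]
By comparison, every trajectory lies on or above $y^*(t)=1-t$, and case (ii) applies. Along $y^*$ we have $f_y=1/(1-t)$, so $\psi(t)=(1-t)\psi(0)$. In particular, $\psi(w^*)\neq0$ cannot be added to the conclusion.
\end{Remark}

\section{Failure of Transversality for Some Particular Systems.}

In both examples below, $f_y$ vanishes along the optimal trajectory. The singularity acts only on its competitors, and the adjoint equation does not detect it.

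The first example is a Zermelo navigation problem.

\medskip
\noindent\textbf{Example 1.} Let $n=2$, $U=\{u\in\R^2\mid|u|\le1\}$, $Q=\{x\in\R^2\mid x_2\ge2x_1\}$ and
\begin{equation}\label{zer}
f(t,y,u)=g(y)+u .
\end{equation}

\begin{Theorem}\label{zermelo}
Let $\kappa:(0,\infty)\to[1,\infty)$ be nonincreasing, with $\kappa(0^+)=\infty$. There is $g\in C^\infty(\R^2\setminus Q;\R^2)$, the gradient of a convex function, such that
\[
|g|\le9/10,\qquad|g_{yy}|\le C\kappa(d)d^{-2},
\]
and the following holds for every $y_0$ in the sector $\Sigma=\{x\mid x_1/10<x_2<x_1/6\}$. System \eqref{zer} satisfies {\rm(H)} and {\rm(R$_1$)}. Problem $(\mathscr R)$ has a unique optimal triple, its control is classical and constant, and none of its multipliers is transversal.
\end{Theorem}

\begin{proof}
\textbf{I. Construction.} Let $\chi$ be a smooth probability density supported in $[2,4]$. Define $\ell:\R\to[0,\infty)$ by $\ell=0$ on $(-\infty,0]$ and
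\[
\ell(s)=\frac1{20}\int_0^s\int_2^4\kappa(\lambda r)^{-1/2}\chi(\lambda)\,d\lambda\,dr,\qquad s>0 .
\]
Then $\ell$ is convex, $0\le\ell'\le1/20$ and $\ell'(0^+)=0$. Writing $20\ell'(s)=s^{-1}\int\kappa(r)^{-1/2}\chi(r/s)\,dr$, we see that $\ell$ is smooth on $(0,\infty)$, with
\begin{equation}\label{width}
|\ell''(s)|\le\frac Cs,\qquad|\ell'''(s)|\le\frac C{s^2},\qquad
\frac s{20}\ge\ell(s)\ge\frac s2\,\ell'\Big(\frac s2\Big)\ge\frac{s}{40\sqrt{\kappa(s)}} .
\end{equation}
Let $\rho$ be a smooth even probability density, supported in $[-1,1]$ and nonincreasing on $[0,1]$. Put
\[
\Phi(x)=\int_{\R}\big(\xi\ell(x_1)-x_2\big)^+\rho(\xi)\,d\xi,\qquad g=\nabla\Big(\frac15\Phi-\frac35x_2\Big).
\]
The function $(l,x_2)\mapsto\int(\xi l-x_2)^+\rho\,d\xi$ is convex and even in $l$. So it is nondecreasing in $l\ge0$, and $\Phi$ is convex.

We have $\Phi=0$ for $x_2\ge\ell(x_1)$ and $\Phi=-x_2$ for $x_2\le-\ell(x_1)$. For $x_1>0$, put $z=x_2/\ell(x_1)$. Then
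\begin{equation}\label{hess}
\nabla\Phi=\big(\ell'W(z),-P(z)\big),\qquad
\nabla^2\Phi=\frac{\rho(z)}\ell\binom{z\ell'}{-1}\binom{z\ell'}{-1}^{\!\top}+\ell''W(z)\,e_1e_1^\top,
\end{equation}
where $P(z)=\int_z^\infty\rho\,d\xi$ and $W(z)=\int_{|z|}^\infty\xi\rho\,d\xi$. Note that $0\le W\le\min(\rho,1)$ and $P(0)=1/2$. Thus $g$ is smooth off the ray $\{x_1\le0,\ x_2=0\}$, which lies in $Q$. Outside $Q$ it satisfies $|g|\le9/10$ and
\begin{equation}\label{wind}
g_1\ge0,\qquad g_2\le-\tfrac35,\qquad g_2\le-\tfrac7{10}\ \text{ if }x_2\le0,\qquad g=\big(0,-\tfrac35\big)\ \text{ on }\Sigma .
\end{equation}

\textbf{II. The hypotheses.} Outside $Q$, the derivatives of $g$ vanish except in the layer $\{x_1>0,\ |z|\le1\}$. In this layer $d=(2x_1-x_2)/\sqrt5\in[x_1/2,x_1]$ and $|\nabla z|\le2/\ell$. By \eqref{width} and \eqref{hess},
\[
|g_{yy}|\le C\ell^{-2}\le C\kappa(x_1)x_1^{-2}\le C\kappa(d)d^{-2}.
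\]
Conditions (S1)--(S5) and (S3$'$) are clear, and (CE1) follows from convexity.

We check (CE2). If $\eps\ge2$, take $E_1=S^1$. If $\eps<2$, let $E_1,E_2$ be the two arcs of $\{\xi\in S^1\mid|\xi_2|\le s\}$, where $s>0$ is so small that their diameters are at most $\eps$ and their distance is at least $\eps$. Choose $\delta_\eps$ with $\ell'(2\delta_\eps)\le s/2$. We have $\ell\ell''\le C$ and $W\le\rho$. So at points of the layer with $d\le\delta_\eps$, and for unit vectors $\xi\notin E_1\cup E_2$, \eqref{hess} gives
\[
|\nabla^2\Phi\,\xi|\le C\frac{\rho(z)}\ell,\qquad\ip{\nabla^2\Phi\,\xi,\xi}\ge\frac{s^2}4\,\frac{\rho(z)}\ell .
\]
This proves (CE2). Since $|g|\le9/10$, admissible triples exist and (R$_1$) holds.

\textbf{III. The optimal triple.} For $\lambda\in(1/2,2/3)$, put
\[
\psi_\lambda=(-1,\lambda),\qquad u_\lambda=\frac{\psi_\lambda}{|\psi_\lambda|},\qquad v_\lambda=u_\lambda-\frac35e_2 .
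\]
The vector $-v_\lambda$ has a positive first component and slope $\frac35\sqrt{1+\lambda^2}-\lambda$. This expression is greater than $1/6$ at $\lambda=1/2$ and less than $1/10$ at $\lambda=2/3$. So any $y_0\in\Sigma$ can be written as $y_0=-Tv_\lambda$ with $T>0$ and $\lambda\in(1/2,2/3)$. By \eqref{wind}, the constant control $u_\lambda$ has the trajectory $y^*(t)=(t-T)v_\lambda$. It stays in $\Sigma$ for $t<T$ and reaches $0\in Q$ at time $T$.

Put $\nu=(-1,1/2)$, so that $Q=\{\ip{\nu,x}\ge0\}$. Define
\[
V(x)=\max\{\ip{\psi_\lambda,x},\ip{\nu,x}\},\qquad H=\ip{\psi_\lambda,v_\lambda}=\sqrt{1+\lambda^2}-\tfrac35\lambda .
\]
The Cauchy--Schwarz inequality gives $H\ge4/5$. We have $V\ge0$ on $Q$ and $V(y_0)=-TH$. Also $V=\ip{\psi_\lambda,\cdot}$ on $\{x_2\ge0\}$ and $V=\ip{\nu,\cdot}$ on $\{x_2\le0\}$.

Let $(w,y,\sigma)$ be an admissible relaxed triple, and put $\bar u(t)=\int_Uu\,\sigma(t)(du)$. By \eqref{wind}, for almost every $t$,
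\[
\frac d{dt}V(y(t))\le
\begin{cases}
\ip{\psi_\lambda,\bar u(t)}-\frac35\lambda\le H,&\text{if }y_2(t)>0,\\[1mm]
\frac{\sqrt5}2-\frac7{20}<\frac45\le H,&\text{if }y_2(t)\le0 .
\end{cases}
\]
Hence $w\ge T$. Equality forces $\ip{\psi_\lambda,\bar u}=|\psi_\lambda|$, that is $\sigma=\delta_{u_\lambda}$, almost everywhere on $[0,T)$. So $(T,y^*,\delta_{u_\lambda})$ is the unique optimal triple.

Since $g$ is constant on $\Sigma$, every multiplier is constant. By \eqref{max}, it is a positive multiple of $\psi_\lambda$. Condition \eqref{TC} would make it a multiple of $\nu$, which is impossible because $\lambda\ne1/2$.
\end{proof}

\begin{Remark}
With $\kappa\equiv1$, that is $\ell(s)=s^+/20$, the whole proof remains valid except for the verification of (CE2). So (CE2) cannot be removed from Theorem \ref{positive}(ii), even when the adjoint state is known to converge.
\end{Remark}

\begin{Remark}
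Theorem \ref{zermelo} contradicts the second part of \cite[Theorem 2.6]{LWX}. The gap in that proof is the passage from (2.35) to (2.36). There, the squared norms of the approximate adjoint states are taken to be equicontinuous on the strength of an upper bound for their derivatives. An upper bound does not prevent a rapid decrease near the final time.
\end{Remark}

The second example treats all exponents $\gamma$ and all dimensions $n\ge2$. Its Jacobian satisfies (CE2) in the strongest form, $|f_y\xi|\le C\ip{f_y\xi,\xi}$ for every unit vector $\xi$. This is the differential form of the $\delta$-monotonicity studied by Kovalev \cite{Kovalev}.

\medskip
\noindent\textbf{Example 2.} Let $n\ge2$, and let $Q\neq\R^n$ be any closed convex set with non-empty interior. Let $U=[0,1]$ and
\begin{equation}\label{aff}
f(t,y,u)=g(t,y)+B(t)u .
\end{equation}

\begin{Theorem}\label{spiral}
Let $n$, $Q$ and $U$ be as in Example 2. Let $0<\gamma\le1$, $\beta\ge1+\gamma$ and $(\beta,\gamma)\ne(2,1)$. There are $y_0$ and a system \eqref{aff} that satisfy {\rm(H)}, {\rm(R$_\gamma$)} and $|f_{yy}|=O(d^{-\beta})$, such that the optimal trajectory is unique and no optimal relaxed triple has a transversal multiplier.
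\end{Theorem}

\begin{proof}
Take an interior point of $Q$ and a boundary point nearest to it. An inscribed ball touches $\partial Q$ there, so the supporting hyperplane at that point is unique. After a rigid motion, $0\in Q\subset\{y_2\le0\}$, and the inner normals at $0$ are the nonnegative multiples of $-e_2$.

Put $k=1/\gamma$ and $p=\beta/\gamma-1$. The assumptions on $(\beta,\gamma)$ give $p\ge k\ge1$ and $p>1$.

\textbf{I. Construction.} Define $J$ by $Je_1=e_2$, $Je_2=-e_1$ and $Je_i=0$ for $i\ge3$. Put
\[
a(r)=r^2(1+r^2)^{-1-\frac1{2p}},\qquad b=\frac16\Big(1-\frac1p\Big),\qquad F(Z)=a(|Z|)(I+bJ)Z .
\]
The map $F$ is smooth, $F(0)=0$, $F_Z(0)=0$, and
\begin{equation}\label{symbol}
|\nabla^jF(Z)|\le C(1+|Z|)^{1-\frac1p-j},\qquad j=0,1,2 .
\end{equation}
Since $-1/p\le ra'/a\le2$, the Jacobian of $a(|Z|)Z$ is symmetric with eigenvalues in $[6ba,3a]$. Hence, for unit vectors $\xi$,
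\begin{equation}\label{dmon}
\ip{F_Z\xi,\xi}\ge3ba,\qquad|F_Z\xi|\le6a .
\end{equation}
Let
\[
\Theta(r)=\int_r^\infty\frac{b\,a(x)}{(p+a(x))\,x}\,dx .
\]
Since $a(x)\le\min(x^2,x^{-1/p})$, we have $\Theta(0)\le\frac bp(\frac12+p)<\frac14$. Put $\vartheta_0=\Theta(1)/2$, and choose $R_0\ge1$ with $\Theta(R_0)\le\vartheta_0/2$. Set
\[
R=R_0+1,\qquad y_0=Re_2,\qquad v=e_1\cos\vartheta_0-e_2\sin\vartheta_0 .
\]
With $s=2-t$, define
\[
f(t,y,u)=
\begin{cases}
uv,&0\le t<1,\\[1mm]
-kRs^{k-1}e_2+s^{p-1}F\Big(\dfrac{y-Rs^ke_2}{s^p}\Big),&1\le t<2,\\[1mm]
0,&t\ge2 .
\end{cases}
\]

\textbf{II. The hypotheses.} For $1\le t<2$, put $\varrho=s^p+|y-Rs^ke_2|$. By \eqref{symbol},
\[
|f|\le kR+C\varrho^{1-1/p},\qquad|f_y|\le C\varrho^{-1/p},\qquad|f_{yy}|\le C\varrho^{-1-1/p}.
\]
The first bound gives (S3$'$). On bounded sets, $d(y)\le|y|\le\varrho+R\varrho^{k/p}\le C\varrho^{k/p}$. Hence on such sets
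\[
|f_y|\le Cd^{-\gamma},\qquad|f_{yy}|\le Cd^{-(p+1)/k}=Cd^{-\beta}.
\]
So (S1)--(S5) hold. Conditions (CE1) and (CE2), with $E_1$ a single point, follow from \eqref{dmon}.

\textbf{III. The trajectories.} For any relaxed control, $y_2\ge1$ on $[0,1]$, and
\[
y(1)=Re_2+\zeta v,\qquad\zeta=\int_0^1\int_Uu\,\sigma(t)(du)\,dt\in[0,1].
\]
For $1\le t<2$, put $Z=(y-Rs^ke_2)/s^p$ and $\tau=-\log s$. Then
\[
\frac{dZ}{d\tau}=pZ+F(Z),\qquad Z|_{\tau=0}=\zeta v .
\]
If $\zeta=0$, then $Z\equiv0$, and $y=Rs^ke_2$ tends to $0\in Q$ as $t\to2$.

If $\zeta>0$, then $Z$ stays in the plane spanned by $e_1$ and $e_2$. Its polar coordinates satisfy $dr/d\tau=(p+a(r))r$ and $d\vartheta/d\tau=ba(r)$. Therefore
\[
r\ge\zeta s^{-p},\qquad\vartheta=-\vartheta_0+\Theta(\zeta)-\Theta(r).
\]
When $r\ge R_0$, this gives $\vartheta_0/2\le\vartheta<1/4$, and so $Z_2\ge r\sin(\vartheta_0/2)$. It follows that $Z_2\ge-R_0$ at all times, and that
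\[
\liminf_{t\to2^-}y_2(t)\ge\zeta\sin(\vartheta_0/2)>0 .
\]

In both cases, $d(y)\ge y_2\ge Rs^k-R_0s^p\ge s^k$ on $[1,2)$. So $w^*=2$, and \eqref{rate} holds. Thus (H) and (R$_\gamma$) are satisfied. A relaxed control is optimal exactly when $\zeta=0$, that is, when $\sigma=\delta_0$ almost everywhere on $[0,1]$. In particular, the optimal trajectory is unique.

Along this trajectory $f_y=0$, so any multiplier is a constant $\psi\ne0$. By \eqref{max} on $[0,1]$, we have $\ip{\psi,v}\le0$. If $\psi$ were transversal, it would be a positive multiple of $-e_2$. But $\ip{-e_2,v}=\sin\vartheta_0>0$.
\end{proof}

Theorems \ref{positive} and \ref{spiral} together settle the scale of powers.

\begin{Corollary}
Let $n\ge2$, let $Q\ne\R^n$ be closed and convex with non-empty interior, and let $\beta\ge0$ and $0<\gamma\le1$. Consider all problems with target $Q$ that satisfy {\rm(H)}, {\rm(R$_\gamma$)} and $|f_{yy}|=O(d^{-\beta})$. The following are equivalent.

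{\rm(i)} In each such problem, some optimal relaxed triple has a transversal multiplier.

{\rm(ii)} In each such problem, every optimal relaxed triple has a transversal multiplier.

{\rm(iii)} Either $\beta<1+\gamma$, or $(\beta,\gamma)=(2,1)$.
\end{Corollary}

\begin{proof}
Theorem \ref{positive} shows that (iii) implies (ii). Under (H) an optimal relaxed triple exists by \cite[Theorem 2.4]{LWX}, so (ii) implies (i). Theorem \ref{spiral} shows that (i) implies (iii).
\end{proof}

\begin{Remark}
For $\gamma=1$ and $n\ge3$, we have shown only that the exponent $2$ is sharp. We do not decide whether a slowly growing factor $\kappa$ is allowed in those dimensions.
\end{Remark}

\end{document}
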